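# A Short Force-Balance Proof for Regular Dynamic Fabrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic fabrics are second-order systems that a potential can drive onto a moving reference. Spahn, Wisse and Alonso-Mora characterize them as the systems that are unbiased and converge when forced. We derive both directions of this theorem from one limit: along a convergent trajectory, the bias and the gradient of the potential cancel. The proof is a single average over a short time window. Optimality is understood in the limit. Near the reference, we assume uniformly continuous forces and a bounded, boundedly invertible metric that is uniformly continuous or positive definite. The equivalence then holds whenever the bias is periodic or constant, as it is after a dynamic pullback along the reference. In general, "unbiased" must be replaced by "asymptotically unbiased". Three examples show that the original statement is false without such qualifications.

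## I. Introduction

Many robot tasks have a goal that moves. Consider an arm that takes parcels from a conveyor belt. Its motion generator combines several behaviors, such as staying clear of joint limits, with a potential that attracts the gripper to the parcel. The designer needs to know that these behaviors do not hold the gripper away from the optimum of that potential.

Optimization fabrics answer this question for fixed goals [2], [3]. Spahn, Wisse and Alonso-Mora [1] carried the theory over to moving goals. Their main theorem [1, Thm. IV.9] states that a system forms a dynamic fabric if and only if it is dynamically unbiased and converges when forced. Its proof treats the two directions separately, the second by contradiction, and each direction has a gap.

In this article, we show that the two directions are the same statement. Along a trajectory that converges to the reference,

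$$\text{bias}+\text{gradient of the potential}\;\longrightarrow\;0, \tag{1}$$

so one term vanishes in the limit exactly when the other does. We make three contributions:

1. We prove (1) for systems that are regular near the reference (Definition IV.1). With optimality taken in the limit, this gives the forward direction for all such systems, and the converse for those with periodic or constant bias. For the others, we obtain the exact replacement of the converse.
2. We shorten the proofs of the two commutation theorems of [1]. We also merge its two convergence lemmas into one, under additional assumptions that include compact energy sublevel sets, no force at relative rest, and a unique critical point.
3. We show by example that the theorem cannot be proved word for word. It fails with optimality in finite time, it fails without regularity, and its converse can fail for a decaying bias.

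## II. Related Work

### A. Convergence of static fabrics

The characterization of static fabrics by unbiasedness and convergence is due to Ratliff et al. [2], [3, Thm. III.9]. Their proof also has a separate converse. Unlike ours, it considers limit points on the boundary of the domain. Van Wyk et al. [4] treat Finsler energies, including stability and the commutation of energization with the pullback. Ratliff and Van Wyk [5, Prop. II.17] observe that a forced fabric that converges with bounded accelerations ends in the zero set of its forcing term. This is the closest static counterpart of (1).

### B. Barbălat's lemma

A convergent function with a uniformly continuous derivative has a derivative that tends to zero [6]. Farkas and Wegner [7] prove this directly by averaging over a short window. Our Lemma IV.2 is their argument with a matrix weight inserted. The weight lets us include Finsler metrics, which are generally discontinuous at zero velocity.

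### C. Dynamic fabrics

The definitions and operations used below come from [1]. In the forward direction of [1, Thm. IV.9], convergence of the velocity is taken to imply that the inertial term vanishes. This needs an argument and can fail. In the converse, the forced equation is evaluated on the reference, which is not known to solve it. We are not aware of another proof of the dynamic theorem. The limit (1) supplies the first step and makes the second unnecessary.

## III. Background

This section fixes the notation and the meaning of the theorem.

### A. Specs in relative coordinates

A *spec* $S=(M,f)$ on $\mathcal X\subset\mathbb R^m$ is the equation $M\ddot x+f=0$, where $M$ is symmetric and invertible. Its coefficients are Borel functions of position and velocity, and they may depend on a $C^2$ reference $\tilde x:[0,\infty)\to\mathcal X$. We write

$$r=x-\tilde x,\qquad v=\dot r,\qquad g=f+M\ddot{\tilde x}.$$

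Forcing $S$ with a differentiable potential $\psi(x,\tilde x)$ gives

$$M\dot v+g+\partial_x\psi=0, \tag{2}$$

and we regard $M$, $g$ and $\partial_x\psi$ as functions of $(t,r,v)$. Integral curves have locally absolutely continuous $v$ and satisfy the equation almost everywhere. As in [1], we take for granted that they exist from every initial state and for all $t\ge0$.

The *dynamic pullback* along $\tilde x$ turns a relative spec $(M_d(r,v),f_d(r,v))$ into $(M_d,\,f_d-M_d\ddot{\tilde x})$. For such a spec, $g=f_d$.

### B. Dynamic fabrics

**Definition III.1** (after [1, Defs. IV.6–IV.8]). The *bias* of $S$ is $b(t)=g(t,0,0)$. The spec

- is *dynamically unbiased* if $b\equiv0$;
- *converges dynamically when forced* if $(r,v)\to0$ along every integral curve of (2);
- forms a *dynamically rough fabric* if, in addition to converging, it satisfies $\partial_x\psi\to0$ along every such curve.

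Dynamic convergence is not formally defined in [1], and [1, Def. IV.8] asks for the Karush–Kuhn–Tucker conditions to hold after a finite time. We use both notions as the proof of [1, Thm. IV.9] uses them: as limits, with optimality meaning a vanishing gradient. Example 1 shows that asymptotic convergence cannot give optimality in finite time. Throughout, the potential is fixed. Statements about a class of potentials follow by applying the theorem to each member.

## IV. Derivation of the Force Balance

We begin with the case that shows the idea, and then treat general specs.

### A. Dynamically pulled specs

Let $S$ be the dynamic pullback of a continuous relative spec, and let $\psi=\Psi(r)$ with $\Psi\in C^1$. The bias is the constant $b=f_d(0,0)$. Along a convergent curve, (2) gives

$$\dot v\;\to\;-M_d(0,0)^{-1}\big(b+\nabla\Psi(0)\big).$$

Since $v$ is bounded, this limit is zero. Hence $b=0$ if and only if $\partial_x\psi\to0$, which proves both directions for these specs.

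In general, $\dot v$ need not have a limit, so we average it instead.

### B. Regular specs

**Definition IV.1.** The pair $(S,\psi)$ is *regular* along $\tilde x$ if, for some $\delta>0$, the following hold on the set $t\ge0$, $\|r\|,\|v\|\le\delta$:

- **(R1)** $g$ and $\partial_x\psi$ are uniformly continuous.
- **(R2)** $M$ and $M^{-1}$ are bounded, and $M$ is uniformly continuous or positive definite.

By compactness, regularity is automatic in two situations.

1. $S$ is a dynamic pullback along an arbitrary reference, and $\psi=\Psi(r)$. Near the origin, $\Psi$ is $C^1$, $f_d$ is continuous, and $M_d$ is continuous or a positive definite Finsler metric. (A Finsler metric depends on $v$ only through its direction. At $v=0$, we give it its value in a fixed direction.)
2. $M$ and $f$ are continuous in $(x,\dot x,\tilde x,\dot{\tilde x},\ddot{\tilde x})$, and $\psi$ is $C^1$. The reference stays in a compact subset of the interior of $\mathcal X$, and its velocity and acceleration are bounded and uniformly continuous.

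### C. Averaging

**Lemma IV.2.** *Let $u$ be locally absolutely continuous on $[t_0,\infty)$ with a finite limit, and let $M(t)\dot u+F(t)=0$ almost everywhere. Suppose that $F$ is uniformly continuous and that $\|M\|,\|M^{-1}\|\le K$. Suppose also that $M$ is uniformly continuous, or measurable and symmetric positive definite. Then $F(t)\to0$.*

*Proof.* Let $W(t)=\frac1\tau\int_t^{t+\tau}M^{-1}(s)\,ds$. For all small $\tau>0$, we have $\|W^{-1}\|\le2K$ uniformly in $t$. Indeed, in the uniformly continuous case $W(t)$ is within $1/(2K)$ of $M^{-1}(t)$, and in the positive definite case $W\succeq I/K$. Averaging $\dot u=-M^{-1}F$ gives

$$W(t)F(t)=\frac{u(t)-u(t+\tau)}{\tau}+\frac1\tau\int_t^{t+\tau}M^{-1}(s)\big(F(t)-F(s)\big)\,ds.$$

The first term tends to zero as $t\to\infty$. The second has norm at most $K\omega(\tau)$, where $\omega$ is the modulus of continuity of $F$. Thus $\limsup\|F\|\le2K^2\omega(\tau)$, and we let $\tau\to0$. ∎

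### D. Dynamic fabrics

**Theorem IV.3** (Dynamic fabrics). *Let $(S,\psi)$ be regular along $\tilde x$.*

1. *$S$ forms a dynamically rough fabric if and only if $b(t)\to0$ and $S$ converges dynamically when forced.*
2. *Suppose that $b$ is periodic or constant, as it is for a dynamic pullback along $\tilde x$. Then $S$ forms a dynamically rough fabric if and only if it is dynamically unbiased and converges dynamically when forced.*

*Proof.* Both sides of each equivalence include convergence, so consider an integral curve with $(r,v)\to0$. Being continuous and convergent, $(r,v)$ is uniformly continuous, and it eventually stays where (R1) and (R2) hold. Lemma IV.2 therefore applies to (2), with $u=v$, and gives $g+\partial_x\psi\to0$. By (R1), $g-b\to0$. Hence

$$b(t)+\partial_x\psi\big(x(t),\tilde x(t)\big)\to0,$$

which proves the first claim. The second follows because a periodic function that tends to zero is identically zero. ∎

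In particular, every regular spec that is unbiased and convergent forms a fabric, with no periodicity assumption. If convergence is instead read as $x=\tilde x$ after a finite time, then (2) gives $b+\partial_x\psi=0$ almost everywhere from that time on, without any regularity.

The converse also holds for specs that are meant to work with any reference.

**Corollary IV.4.** *Let $\mathcal X$ be open, let $\psi$ be $C^1$, and let $M$ and $f$ be continuous in $(x,\dot x,\tilde x,\dot{\tilde x},\ddot{\tilde x})$. If $S$ forms a dynamically rough fabric for every periodic reference, then it is dynamically unbiased for every reference.*

*Proof.* The bias is a function of $(\tilde x,\dot{\tilde x},\ddot{\tilde x})$. It vanishes along periodic references by Theorem IV.3. Any value $(x_0,v_0,a_0)$ of this triple is attained at $t=0$ by the periodic reference

$$x_0+k^{-1}v_0\sin kt+k^{-2}a_0(1-\cos kt),$$

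which lies in $\mathcal X$ for large $k$. ∎

## V. Extension to Lagrangian and Energized Specs

The main proof is now complete. This section treats the results that [1] uses to construct convergent specs.

### A. Dynamic Lagrangians and energization

Let $\mathcal L_d(r,v)$ be defined on $U\times\mathbb R^m$, where $U$ is an open neighborhood of $0$. We assume that it is $C^2$ or a Finsler energy. The latter is positively homogeneous of degree two in $v$ and smooth for $v\ne0$. Set

$$M=\partial^2_{vv}\mathcal L_d,\qquad f_{de}=\partial^2_{vr}\mathcal L_d\,v-\partial_r\mathcal L_d,\qquad \mathcal H_d=v^T\partial_v\mathcal L_d-\mathcal L_d.$$

By the chain rule, along any curve,

$$\dot{\mathcal H}_d=v^T(M\dot v+f_{de}). \tag{3}$$

For a Finsler energy, both sides vanish at $v=0$. By (3), a spec with metric $M$ conserves $\mathcal H_d$ whenever

$$v^Tg=v^Tf_{de}. \tag{4}$$

The Lagrangian spec $(M,f_{\mathcal L})$, with $f_{\mathcal L}=f_{de}-M\ddot{\tilde x}$, satisfies (4). Any other spec $(M,f)$ is *dynamically energized* by adding the multiple of $Mv$ that enforces (4):

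$$f\mapsto f+\alpha Mv,\qquad \alpha=-\frac{v^T(f-f_{\mathcal L})}{v^TMv}. \tag{5}$$

For $f=Mh$, this is [1, Prop. IV.4]. At $v=0$, nothing is added.

For a map $x=\phi(q)$ with Jacobian $J$, the *standard pullback* sends $(M,f)$ to $(J^TMJ,\,J^T(f+M\dot J\dot q))$. As in [1], the Lagrangian spec is pulled by the same rule, and the reference velocity is pulled to $J^\dagger\dot{\tilde x}$ using the pseudo-inverse.

**Proposition V.1** (cf. [1, Thms. IV.3 and IV.5]). *The Euler–Lagrange equation commutes with the dynamic pullback. Where $v^TMv\neq0$ and $\dot{\tilde x}$ lies in the range of $J$, dynamic energization commutes with the standard pullback.*

*Proof.* The derivatives of $\mathcal L_d(x-\tilde x,\dot x-\dot{\tilde x})$ in $x$ and $\dot x$ are $\partial_r\mathcal L_d$ and $\partial_v\mathcal L_d$. Its Euler–Lagrange expression is therefore $M\dot v+f_{de}=M\ddot x+f_{\mathcal L}$, which is the first claim.

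The standard pullback turns $f-f_{\mathcal L}$ into $J^T(f-f_{\mathcal L})$, because the terms with $\dot J$ cancel. The pulled relative velocity $w=\dot q-J^\dagger\dot{\tilde x}$ satisfies $Jw=v$. So the numerator and denominator in (5) are unchanged, and the added term is $\alpha J^TMJw=J^T(\alpha Mv)$. ∎

The range condition holds under the assumptions of [1]. There, the task dimension is at most that of $q$ and $J^TMJ$ has full rank, so $J$ is invertible.

### B. Convergence of damped specs

The construction rule $\partial_x\psi=-\partial_{\tilde x}\psi$ of [1] says, on convex domains, that $\psi=\Psi(r)$. We keep the energy function of [1] and use Lemma IV.2 for the passage to the limit.

**Proposition V.2** (cf. [1, Lemmas IV.10 and IV.11]). *Let $S$ satisfy (4), with $M$ positive definite. Assume that*

1. *$g(t,r,0)=0$, and $g$ is bounded and uniformly continuous on $[0,\infty)\times C$ for every compact $C\subset U\times\mathbb R^m$;*
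2. *$\Psi\in C^1(U)$, and $E=\mathcal H_d+\Psi$ has compact sublevel sets;*
3. *the damping matrix $B(r,v)$ is continuous and positive definite.*

*Then $v\to0$ and $\nabla\Psi(r)\to0$ along every integral curve of*

$$M\dot v+g+Bv+\nabla\Psi(r)=0.$$

*If $0$ is the only critical point of $\Psi$, the damped spec forms a dynamically rough fabric.*

*Proof.* By (3) and (4), $\dot E=-v^TBv$. So the state stays in a compact set, and $E$ converges. On that set, $M$, $M^{-1}$ and $\dot v$ are bounded, so the state is Lipschitz in time.

Lemma IV.2 with $u=E$ and weight $1$ gives $v^TBv\to0$, hence $v\to0$. Lemma IV.2 with $u=v$ then gives $g+Bv+\nabla\Psi(r)\to0$. The first two terms tend to zero with $v$, so $\nabla\Psi(r)\to0$. Every limit point of $r$ is thus critical, which gives the last claim. ∎

Without damping, $E$ is conserved and is not a constant function, so not all curves can converge to the origin. Under the unique critical point assumption, the spec is therefore *dynamically frictionless* in the terminology of [1]: it forms a rough fabric only once it is damped.

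Assumption 1 holds for a continuous geometry in $(r,v)$ that is homogeneous of degree two in $v$ and is energized with a Finsler energy. In that case, $g$ is homogeneous of degree two as well.

The lemmas in [1] do not list all of these assumptions, but some are needed. Take $\mathcal L_d=v^2/2-V(r)$ with $V'(0)=0$, and let $V+\Psi$ have a second well. The spec is dynamically unbiased, yet a curve can rest in that well forever.

## VI. Analytical Examples

The following examples show why Theorem IV.3 differs from the printed statement. In all of them, $\mathcal X=\mathbb R$ and $M=1$.

### A. Example 1: Optimality in finite time

Let $\tilde x=0$, $f=2\dot x$ and $\psi=r^2/2$. The spec is regular and unbiased, and all forced curves $x=(c_1+c_2t)e^{-t}$ converge. Along $x=e^{-t}$, however, $\partial_x\psi$ is never zero. So optimality can only be required in the limit.

### B. Example 2: Decaying bias

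Keep $f$ and $\psi$, and let $\tilde x=e^{-t}$. The forced curves are

$$x=(c_1+c_2t+t^2/2)e^{-t},$$

so the spec is regular and forms a dynamically rough fabric. Its bias is $b(t)=-e^{-t}\neq0$. For a single arbitrary reference, the conclusion $b\to0$ therefore cannot be improved to $b\equiv0$.

### C. Example 3: Loss of regularity

Let $\tilde x=t$ and $f=2(\dot x-1)$, so that the spec is unbiased. Define the smooth functions

$$\rho(t)=\frac{\sin t^2}{t^2},\qquad p=-(\ddot\rho+2\dot\rho+\rho),\qquad \psi=\frac{r^2}{2}+p(\tilde x)\,r.$$

The forced curves are $r=\rho+(c_1+c_2t)e^{-t}$, and they all converge dynamically. But $\partial_x\psi=4\sin t^2+o(1)$ does not tend to zero. Hence the forward direction fails for smooth data when (R1) is dropped.

The examples persist if the condition $\|\partial_x\psi\|<\infty$ of [1] is read as a uniform bound. Replace $r^2/2$ by $c\log\cosh r$, with $c>\sup|p|$, and add $r-c\tanh r$ to $f$. This bounds the gradient and changes neither the forced equation nor the bias.

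## VII. Conclusion

We have reduced the characterization of dynamic fabrics to one force balance, proved by one average. For regular specs, with optimality taken in the limit, a convergent spec forms a fabric exactly when its bias tends to zero. For periodic or constant bias, and hence for dynamic pullbacks along the reference, this is the equivalence stated in [1]. The examples show that the unrestricted statement does not hold.

References that approach a boundary where the metric becomes unbounded are not covered. Extending the balance to that case, with constraint forces as a third term, is left for future work.

## References

[1] M. Spahn, M. Wisse, and J. Alonso-Mora, "Dynamic optimization fabrics for motion generation," arXiv:2205.08454, 2022.

[2] N. D. Ratliff, K. Van Wyk, M. Xie, A. Li, and M. A. Rana, "Optimization fabrics," arXiv:2008.02399, 2020.

[3] N. D. Ratliff, K. Van Wyk, M. Xie, A. Li, and M. A. Rana, "Optimization fabrics for behavioral design," arXiv:2010.15676, 2020.

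[4] K. Van Wyk et al., "Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior," arXiv:2109.10443, 2021.

[5] N. Ratliff and K. Van Wyk, "Fabrics: A foundationally stable medium for encoding prior experience," arXiv:2309.07368, 2023.

[6] I. Barbălat, "Systèmes d'équations différentielles d'oscillations non linéaires," *Rev. Math. Pures Appl.*, vol. 4, pp. 267–270, 1959.

[7] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *Amer. Math. Monthly*, vol. 123, 2016, arXiv:1411.1611.
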